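# LEARNING THE COVARIANCE AND RELAXATION TIME OF A SPARSE GAUSSIAN GRAPHICAL MODEL FROM GLAUBER DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial-time algorithm that learns the covariance and the spectral gap of a sparse Gaussian graphical model from one Glauber trajectory. Let $k$ be the maximum degree, $\alpha$ the minimum normalized edge strength, and $\gamma$ the spectral gap, with each coordinate updating at rate one. Observation time $\widetilde O(k^2/\alpha^2+k^2/(\gamma\varepsilon^2))$ suffices to estimate $\gamma$, and the variance of every linear combination of the variables, to relative error $\varepsilon$. The initial state is arbitrary, the dimension enters logarithmically, and $\gamma$ need not be known. Earlier entrywise guarantees lead to at least $\gamma^{-2}$ in place of $\gamma^{-1}$. For any fixed degree bound of at least five, sufficiently large dimension, and small $\alpha,\gamma,\varepsilon$ with $\alpha\ge40\gamma\varepsilon$, we prove that both terms are necessary for learning the covariance, up to logarithmic factors. In the worst case, order $1/(\gamma\varepsilon^2)$ *independent* samples are also necessary. The main step is a weighted symmetrization of nodewise regressions, under which their errors cancel along all slow directions at once.

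## 1 INTRODUCTION

A graphical model is usually fitted in order to answer questions about a whole system. We may want to know how much a weighted sum of its variables fluctuates, or how long a disturbance persists. The graph alone answers neither question.

A Gaussian graphical model (GGM) is a law $\mathcal N(0,\Sigma)$ on $\mathbb R^d$ with precision matrix $\Theta=\Sigma^{-1}$. Its graph joins $i\ne j$ when $\Theta_{ij}\ne0$. The model is *$(\alpha,k)$-sparse* if all degrees are at most $k$ and every edge has strength $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}\ge\alpha$. In Glauber dynamics, each coordinate has its own rate-one Poisson clock and is redrawn from its conditional law when that clock rings. The learner sees the initial state $z$ and the time, label, and value of each update until time $T$.

Write $D$ for the diagonal part of $\Theta$, and put

$$\gamma=\gamma(\Theta)=\lambda_{\min}(D^{-1/2}\Theta D^{-1/2})\in(0,1].$$

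This is the spectral gap of the dynamics (Amit, 1996), and $1/\gamma$ is the relaxation time. Shen et al. (2026) showed that the graph can be learned in a time that does not depend on $\gamma$ or $z$. Anonymous (2026, Theorem 1.1) reduced this time to

$$T_{\rm graph}=Ck^2\alpha^{-2}\log^7(C/\alpha)\log(d/\delta),$$

with polynomial computation and failure probability $\delta$. We ask how much longer it takes to learn the model itself. Call a symmetric matrix $\widehat\Theta$ an *$\varepsilon$-approximation* if

$$(1-\varepsilon)\Theta\preceq\widehat\Theta\preceq(1+\varepsilon)\Theta .$$

Its inverse gives the variance of every linear statistic within a factor $(1\pm\varepsilon)^{-1}$.

> *Problem* 1 (Spectral learning for sparse GGMs). For how long must a Glauber trajectory of an unknown $(\alpha,k)$-sparse GGM be observed to obtain an $\varepsilon$-approximation, or to estimate its relaxation time? Can the learner tell when it has seen enough?

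Existing tools lead to the *square* of the relaxation time. Regression estimates each entry to accuracy about $T^{-1/2}$, and a generic perturbation bound requires this to be smaller than $\gamma\varepsilon$. We show that, for bounded degree and constant $\alpha$ and $\varepsilon$, a logarithmic number of relaxation times suffices. At that horizon the errors in individual entries can be far larger than the eigenvalue being estimated.

### 1.1 Results

Throughout, $d\ge2$, $1\le k<d$, $T\ge1$, $0<\varepsilon<1$, and $0<\delta<1/4$. Put $L=\log(dT/\delta)$ and $\|u\|_M=\sqrt{u^\top Mu}$. The letters $c,C,C_0,\dots$ denote positive universal constants. The notation $\widetilde O$ hides logarithms of $d$ and of the inverse parameters. Runtimes count arithmetic operations. We say that *the graph is given* if the learner receives a graph $\mathcal H$ of maximum degree at most $k$ that contains the true graph.

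Our main estimate does not involve the gap or the initial state.

**Theorem 1.1 (Square-root law).** *Suppose the graph is given and*

$$\rho:=C_0k\sqrt{L/T}\le1/2 .$$

*For every $\Theta\succ0$ and every initial state, with probability at least $1-\delta$, a polynomial-time algorithm returns a positive-definite $\widehat\Theta$ such that*

$$\big|\,\|u\|_{\widehat\Theta}-\|u\|_\Theta\,\big|\le\rho\,\|u\|_D\qquad\text{for all }u\in\mathbb R^d. \tag{1}$$

*For an $(\alpha,k)$-sparse model with unknown graph, the same holds at time $T_{\rm graph}+T$ with probability at least $1-2\delta$.*

Let $\widehat D$ be the diagonal part of $\widehat\Theta$ and let $\widehat\gamma=\gamma(\widehat\Theta)$. The mean of the state $t$ time units after $x$ is $e^{-tD^{-1}\Theta}x$.

**Corollary 1.2 (Gap, covariance, and forecasts).** *Inequality (1) with $\rho\le1/2$ implies the following.*

*(a) $|\sqrt{\widehat\gamma}-\sqrt\gamma|\le4\rho$.*

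*(b) If $\rho\le\varepsilon\sqrt\gamma/16$, then $\widehat\Theta$ is an $\varepsilon$-approximation and $|\widehat\gamma-\gamma|\le\varepsilon\gamma$.*

*(c) For all $x$ and $1\le t\le\rho^{-2}$,*

$$\|(e^{-t\widehat D^{-1}\widehat\Theta}-e^{-tD^{-1}\Theta})x\|_D\le C\rho(\sqrt t+\log k)\|x\|_D .$$

*Moreover, for $(\alpha,k)$-sparse models there is a stopping rule that is told neither the graph nor $\gamma$. From any initial state, with probability at least $1-2\delta$, it returns estimates satisfying the conclusions of (b) by time*

$$T_{\rm graph}+O\Big(\frac{k^2}{\gamma\varepsilon^2}\log\frac d{\gamma\varepsilon\delta}\Big).$$

A second algorithm makes the main term linear in the degree. It pays a logarithm of the initial energy.

**Theorem 1.3 (Linear dependence on degree).** *Suppose the graph is given. A polynomial-time algorithm returns an $\varepsilon$-approximation with probability at least $1-\delta$ whenever*

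$$T\ge C\Big(\frac{kL^3}{\gamma\varepsilon^2}+k^2+\frac{\log(1+z^\top\Theta z)}{\gamma}\Big).$$

**Theorem 1.4 (Lower bounds).** *Let $\gamma,\varepsilon\le c$ and $z=0$. Consider estimators that succeed with probability at least $3/4$ on every model of the stated class whose gap is at least $\gamma$.*

*(a) Let $d\ge\max\{2k,C\}$. For $(1/(2\sqrt k),k)$-sparse models, an $\varepsilon$-approximation requires*

$$T\ge\frac{c(k+\log d)}{\gamma\varepsilon^2},$$

*even if the exact graph is known. Estimating only the gap to relative error $\varepsilon$ requires $T\ge c\log d/(\gamma\varepsilon^2)$, already for $k=1$.*

*(b) Let $40\gamma\varepsilon\le\alpha\le c$ and $d\ge(\gamma\varepsilon)^{-C}$. For $(\alpha,5)$-sparse models with unknown graph, an $\varepsilon$-approximation requires*

$$T\ge\frac{c\log d}{\alpha^2\log(1/\alpha)} .$$

For fixed $k\ge5$ and parameters as in (b), the optimal time for an $\varepsilon$-approximation is therefore

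$$\Big(\frac1{\alpha^2}+\frac1{\gamma\varepsilon^2}\Big)\log d,$$

up to constants and powers of $\log(1/\alpha)$ on the first term. Thus the cost of structure learning must be paid even when the graph is not requested. Taking $\alpha=40\gamma\varepsilon$ shows that, without an edge-strength assumption, nearly quadratic dependence on $1/\gamma$ is unavoidable.

Part (a) also shows that Theorem 1.3 is optimal up to logarithms when $\gamma\varepsilon^2\le1/k$ and the initial energy is polynomial in $d$. We do not determine whether linear dependence on $k$ is possible uniformly over initial states.

**Theorem 1.5 (Independent samples).**

*(a) If the graph is given, Theorem 1.1 also holds with $T$ independent samples from $\mathcal N(0,\Sigma)$ in place of the trajectory.*

*(b) Let $\gamma,\varepsilon\le c$ and $d\ge1/\gamma$. For $(1/5,4)$-sparse models with known graph and gap at least $\gamma$, an $\varepsilon$-approximation with probability $3/4$ requires at least $c/(\gamma\varepsilon^2)$ independent samples.*

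For bounded degree, one unit of Glauber time is therefore as useful as one independent sample, in the minimax sense and up to a logarithm.

**Ideas behind the proofs.** If a coordinate updates twice while its neighbors stay fixed, the first new value affects nothing else. These updates form an exact fixed-design regression at every vertex, with independent errors across vertices. A moment bound of Anonymous (2026), applied over long intervals, shows that the designs are large along slow modes. We combine the regressions by a weighted projection onto symmetric matrices. The projection increases no variance, and it makes the two variances in the matrix concentration inequality coincide.

### 1.2 Related work

**Learning from dynamics.** Structure learning from Glauber updates began with Bresler et al. (2018); see also Gaitonde et al. (2025). The Gaussian case was developed by Tirukkonda et al. (2026), Shen et al. (2026), Tirukkonda & Dasarathy (2026), and Anonymous (2026). We use the graph-recovery theorem and the fresh-noise lemma of the last paper, and adapt its covering argument. Shen et al. use double updates to estimate the diagonal, and use an overwritten update to obtain independent noise. Simchowitz et al. (2018) show that slowly decaying linear systems are easier to estimate, for trajectories longer than the dimension.

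**Estimating relaxation times and precision matrices.** Hsu et al. (2019) estimate the gap of a finite reversible chain from one path. Their path length scales with the reciprocal of the smallest stationary probability, which is exponential in $d$ on a product space. Bhatnagar et al. (2011) prove computational hardness of convergence diagnostics for general chains. For independent samples, Cai et al. (2016) determine additive operator-norm rates for well-conditioned sparse precision matrices. Our proof of Theorem 1.4(b), like their lower bound, combines Assouad's method with a mixture over supports.

**Methods.** Conditioning a Markov field to obtain independent observations goes back to Besag (1974). Wiesel & Hero (2012) and Liu & Ihler (2012) study ways to reconcile local estimators, including weighted combinations. Our contribution at this step is the nonasymptotic bound in relative operator norm. The correction used for Theorem 1.3 is a batched form of the decorrelation method of Deshpande et al. (2018).

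**Comparison of guarantees.** The first two rows of Table 1 convert entrywise bounds into spectral bounds by summing absolute errors in each row.

Table 1: Time for an $\varepsilon$-approximation, for constant $k$ and $\alpha$, ignoring logarithms.

| Method | Observation time |
|---|---|
| Parameter learning of Shen et al. (2026) | $\gamma^{-5}\varepsilon^{-5}$ |
| Coefficient bound (12) of Anonymous (2026), given $D$ | $\gamma^{-2}\varepsilon^{-2}$ |
| One independent sample per relaxation time | at least $\gamma^{-2}\varepsilon^{-2}$ (Theorem 1.5) |
| This work: upper and lower bounds | $\gamma^{-1}\varepsilon^{-2}$ |

## 2 TECHNICAL OVERVIEW

### 2.1 The square-root law

Rescale so that $D=I$, and write $R_\mu=(\Theta+\mu I)^{-1}$. We aim to show that

$$\|R_\mu^{1/2}(\widehat\Theta-\Theta)R_\mu^{1/2}\|_{\rm op}\lesssim\rho/\sqrt\mu\qquad\text{for every }\mu\ge\rho^2 .$$

A slow direction may be spread over many coordinates. Its error is then a sum of errors from many regressions, and these must cancel. Separate confidence sets for the vertices do not give such cancellation.

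**Updates that are never read.** Cut time into windows of length $1/(k+1)$. A window is *quiet for $i$* if $i$ updates exactly twice in it and no neighbor of $i$ updates. Quiet windows occur at rate of order $1/k$. We regress the first new value on the neighbors. Conditional on all other randomness, the design is fixed. The regression errors are then centered Gaussians, independent across vertices.

**Excitation over long times.** Noise accumulated over time $\tau$ has covariance comparable to $R_{1/\tau}$. We use about $kL$ blocks, each of length $\tau\asymp T/(kL)$. The Gram matrix at each vertex then dominates $cT/k$ times the restriction of $R=R_{1/\tau}$ to its neighbors. Consequently the error covariance $V_i$ at vertex $i$ satisfies

$$\operatorname{tr}(RV_i)\le v,\qquad v\asymp k^2/T .$$

**Using symmetry.** Let $E$ have the nodewise errors as its columns. Independence gives $\mathbb E[E^\top RE]\preceq vI$. Matrix concentration also requires a bound on $\mathbb E[ERE^\top]$, which can be much larger. Averaging $E$ with its transpose retains the larger variance.

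We instead project onto symmetric matrices in the norm $\sum_iE_i^\top V_i^{-1}E_i$. In this norm $E$ is a standard Gaussian vector, so projection cannot increase the variance of any linear functional. The projected error $\Delta$ therefore satisfies $\mathbb E[\Delta^\top R\Delta]\preceq vI$. Since $\Delta=\Delta^\top$, the other variance is the same matrix. For $\mu\ge1/\tau$, matrix concentration gives

$$\|R_\mu^{1/2}\Delta R_\mu^{1/2}\|_{\rm op}\lesssim\sqrt{vL/\mu}.$$

Estimating the unknown diagonal adds one more noise direction to each column.

### 2.2 Using every update

Quiet windows discard most of the data. Regression on all updates avoids this loss, but its errors are no longer centered. Near stationarity, consecutive segments have comparable Gram matrices. We can then halve the bias in each segment using weights chosen from the past. After logarithmically many segments, the error is a martingale plus a negligible remainder, and the same projection applies.

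### 2.3 Lower bounds

For Theorem 1.4(a), we perturb one hidden slow mode. For (b), we attach many small expanders to one large expander by weak edges. All edges leaving a small expander share a hidden sign. These signs determine the coupling between slow modes, so an $\varepsilon$-approximation reveals most of them. But each weak edge has a random endpoint, and its sign is almost invisible before time about $\alpha^{-2}\log d$.

## A PRELIMINARIES

**Notation.** Let $S_i$ be the neighborhood of $i$ in $\mathcal H$, and let $\bar S_i=S_i\cup\{i\}$. Vectors and matrices indexed by subsets are padded with zeros, and inverses are taken before padding. Statements about an empty $S_i$ are vacuous. We write $\theta_i$ for the $i$th column of $\Theta$.

Our estimators commute with positive coordinate rescaling (Section B), so all proofs assume $D=I$. Then $\|\Theta\|_{\rm op}\le k+1$. An update of $i$ writes $\beta_i^\top x+\xi$, where $\beta_i=e_i-\theta_i$ is supported on $S_i$. The *innovations* $\xi$ are independent standard Gaussians, independent of the clocks.

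Given the clocks and the initial state, $x(t)$ is Gaussian. Its covariance $Q_t$ depends only on the clocks up to time $t$.

**Fact A.1 (Fresh noise; Anonymous, 2026, Lemma D.6 and equations (57), (67)).** *Let $B_t=\int_0^te^{-2s\Theta}\,ds$. Then $Q_t\preceq\Sigma$ and $B_t\preceq\mathbb EQ_t\preceq2B_t$. For every $t\ge1$ and every $u$,*

$$\mathbb E(u^\top Q_tu)^2\le C(u^\top B_tu)^2 .$$

Let $\tau\ge1$, $t\in[\tau,2\tau]$, and $R=(\Theta+I/\tau)^{-1}$. Comparing eigenvalues gives $R/2\preceq B_t\preceq3R$. Together with the Paley–Zygmund inequality, this yields a universal $p_0>0$ with

$$\mathbb EQ_t\preceq6R,\qquad\Pr\{u^\top Q_tu\ge u^\top Ru/4\}\ge p_0 . \tag{2}$$

**Fact A.2 (Matrix martingales; Tropp, 2011, Theorem 2.3).** *Let $A_t$ be a finite predictable sequence of symmetric $d\times d$ matrices. Let $\xi_t$ be adapted, with $\mathbb E[e^{a\xi_t}\mid\mathcal F_{t-1}]\le e^{a^2/2}$ for all real $a$. Then*

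$$\Pr\Big\{\Big\|\sum_t\xi_tA_t\Big\|_{\rm op}\ge y,\ \Big\|\sum_tA_t^2\Big\|_{\rm op}\le\sigma^2\Big\}\le2d\,e^{-y^2/(2\sigma^2)} .$$

This is the cited master bound, applied with $\log\mathbb E[e^{a\xi_tA_t}\mid\mathcal F_{t-1}]\preceq a^2A_t^2/2$.

**Fact A.3 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $x_t$ be a finite predictable sequence of vectors, and let $\xi_t$ be adapted and conditionally standard Gaussian. Put $G=\sum x_tx_t^\top$ and $g=\sum x_t\xi_t$. For fixed $\Gamma\succ0$, with probability at least $1-e^{-L}$,*

$$g^\top(G+\Gamma)^{-1}g\le\log\det(I+\Gamma^{-1}G)+2L .$$

## B ALGORITHM PSEUDOCODE

**Windows and scales.** Put $T_1=\lfloor T/3\rfloor$, $h=1/(k+1)$, and $n=\lfloor Th/50\rfloor$. Use three consecutive phases of length $T_1$, each cut into windows of length $h$. A window is quiet for $i$ if it contains exactly two updates of $i$ and none in $S_i$. We call the first of the two updates *unread*. Distinct windows are quiet for $i$ independently, with probability

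$$\pi_i=e^{-(|S_i|+1)h}h^2/2\ge h^2/(2e).$$

The *scale estimate* of $i$ in a phase is $2n/\sum(y-y')^2$. The sum runs over the first $n$ quiet windows for $i$, and $y,y'$ are the two values written in a window. Denote the estimates from phases 1 and 3 by $\widetilde s_i$ and $s_i$.

**Assembly.** Each algorithm supplies a pilot $\widetilde\beta_i$, an estimate $\widehat\beta_i$, and a matrix $W_i\succ0$, all indexed by $S_i$. Set

$$\widetilde b_i=e_i-\widetilde\beta_i,\qquad b_i=e_i-\widehat\beta_i,\qquad V_i=\widetilde s_iW_i+\widetilde s_i^{\,2}\,\widetilde b_i\widetilde b_i^\top/n .$$

The $i$th entry of $\widetilde b_i$ is one, so $V_i$ is positive definite on $\bar S_i$. Define

$$\widehat\Theta_0=\operatorname*{arg\,min}_M\ \sum_i(M_i-s_ib_i)^\top V_i^{-1}(M_i-s_ib_i), \tag{3}$$

where $M$ ranges over symmetric matrices whose $i$th column $M_i$ is supported on $\bar S_i$.

**Algorithm 1** (Regression on unread updates)

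1. For each $i$, and separately in phases 1 and 2, regress the unread values of $i$ on $x_{S_i}$ at the start of their windows, without an intercept.
2. Call the fitted vectors $\widetilde\beta_i,\widehat\beta_i$ and the unnormalized Gram matrices $\widetilde G_i,G_i$. Set $W_i=\widetilde G_i^{-1}+G_i^{-1}$.
3. Return $\widehat\Theta=\widehat\Theta_0+\frac49\rho^2\operatorname{diag}(\widetilde s_1,\dots,\widetilde s_d)$.

**Algorithm 2** (Corrected regression on all updates)

1. Let $r=\lceil L\rceil$. Cut phase 2 into equal segments $0,\dots,r$.
2. For each $i$, let $X_a$ have as rows the vectors $x_{S_i}$ just before the updates of $i$ in segment $a$. Let $y_a$ list the new values, and put $G_a=X_a^\top X_a$.
3. Set $\widetilde\beta_i=G_0^{-1}X_0^\top y_0$ and $W_i=G_0^{-1}$. With $M_0=I$ and $M_a=M_{a-1}(I-G_0^{-1}G_a)$, set
$$\widehat\beta_i=\widetilde\beta_i+\sum_{a=1}^rM_{a-1}G_0^{-1}X_a^\top(y_a-X_a\widetilde\beta_i).$$
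4. Return $\widehat\Theta_0$.

Either algorithm declares failure if quiet windows are lacking or a required inverse does not exist.

**Computational complexity and rescaling.** Problem (3) is a least-squares problem with at most $d(k+1)$ unknowns. Both algorithms are therefore polynomial in $d$, $T$, and the input length.

Suppose $x$ is replaced by $Ax$, with $A=\operatorname{diag}(a_i)\succ0$. Then $s_ib_i$ becomes $a_i^{-1}A^{-1}s_ib_i$, and $V_i$ becomes $a_i^{-2}A^{-1}V_iA^{-1}$. The output becomes $A^{-1}\widehat\Theta A^{-1}$, just as $\Theta$ becomes $A^{-1}\Theta A^{-1}$. This justifies the normalization $D=I$.

## C PROOF OF THE SQUARE-ROOT LAW

### C.1 Unread updates

**Lemma C.1.** *Fix the clocks and the initial state. The states at window boundaries do not depend on the innovations of unread updates.*

*Proof.* Only updates in $S_i$ use the value of $x_i$. A quiet window for $i$ contains no such update, and its second $i$-update overwrites the first. Thus an unread value enters no later update and no boundary state. □

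The two values in a quiet window differ by the difference of their innovations. Continue the trajectory indefinitely, so that $n$ quiet windows are always found. Then $s_1,\dots,s_d$ are independent copies of $n/\chi_n^2$. They are independent of the clocks and of all innovations in phases 1 and 2. Each $\widetilde s_i$ has the same marginal law.

For $T\ge12$, the expected number of quiet windows for $i$ in a phase is at least $Th/22\ge2n$. Chernoff bounds show that, except with probability $Cde^{-cn}$,

$$\text{all scale windows lie in their phases, and }\ \widetilde s_i,s_i\in[1/2,2]\ \text{ for all }i. \tag{4}$$

### C.2 Excitation over long times

**Lemma C.2.** *Let $T\ge Ck^2L$. Let $\tau\ge k+1$ and $J\ge C_1kL$ be integers with $2J\tau\le T$, and put $R=(\Theta+I/\tau)^{-1}$. Fix $i$ and write $S=S_i$. Let $G$ be the sum of $x_Sx_S^\top$ over the starts of the quiet windows for $i$ in $(0,2J\tau]$. From any initial state, with probability at least $1-Ce^{-L}$,*

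$$G\succeq c\,(J\tau/k)\,R_{SS}.$$

*Proof.* Divide the interval into $J$ blocks of length $2\tau$. Retain only the quiet windows in the second half of each block. Their number in one block is binomial, with mean

$$\mu=\pi_i\tau/h\ge\tau h/(2e)\ge1/(2e).$$

Put $\Gamma=\mu R_{SS}$. Let $X$ have the retained vectors $x_S$ as rows, and set $\bar X=\mathbb E[X\mid\text{clocks}]$ and $Z=X-\bar X$.

For each retained window, take the covariance of its row given the clocks and the state at the start of its block. Let $\mathcal Q_b$ be the sum of these covariances in block $b$. The matrices $\mathcal Q_b$ are i.i.d. functions of the clocks.

*Upper envelopes.* Whether a window is quiet is independent of everything before it. Hence (2) gives $\mathbb E\mathcal Q_b\preceq6\Gamma$. Since $\mathbb EQ_t\preceq2TI$ for $t\le T$ and $R\succeq I/(k+2)$, we also have $\mathbb E\operatorname{tr}(\Gamma^{-1}Z^\top Z)\le2JTk(k+2)$. Put $K=e^{5L}\ge J$. By Markov's inequality, except with probability $Ce^{-L}$,

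$$\sum_b\operatorname{tr}(\Gamma^{-1}\mathcal Q_b)\le K,\qquad Z^\top Z\preceq K\Gamma . \tag{5}$$

*The clocks.* Fix $u$ with $\|u\|_\Gamma=1$. Let $N$ count the retained windows of one block whose conditional variance in direction $u$ is at least $u^\top R_{SS}u/4=1/(4\mu)$. By (2), $\mathbb EN\ge p_0\mu$. Comparison with the total binomial count gives $\mathbb EN^2\le\mu^2+\mu\le7\mu^2$. Paley–Zygmund now gives

$$\Pr\{u^\top\mathcal Q_bu\ge p_0/8\}\ge p_0^2/28 .$$

Thus $f(u)=\sum_b\min\{1,u^\top\mathcal Q_bu\}$ has mean at least $4c_2J$ for a universal $c_2\in(0,1)$. By Hoeffding's inequality, $f(u)\ge2c_2J$ except with probability $e^{-cJ}$.

Under the first bound in (5), $f$ is $2K$-Lipschitz on the $\Gamma$-unit sphere. Take a union bound over a net of radius $c_2/(2K)$, which has at most $(CK)^k$ points. For large $C_1$, except with probability $Ce^{-L}$,

$$f(u)\ge c_2J\qquad\text{whenever }\|u\|_\Gamma=1. \tag{6}$$

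This event depends only on the clocks.

*The innovations.* A Gaussian vector $g$ with covariance $\Omega$ and any mean satisfies

$$\mathbb Ee^{-\|g\|^2}\le\det(I+2\Omega)^{-1/2}\le(1+2\operatorname{tr}\Omega)^{-1/2}\le e^{-\min\{1,\operatorname{tr}\Omega\}/2}.$$

Fix clocks satisfying (6). Apply this bound to the entries of $Xu$ in each block, conditional on the preceding history, working backward from the last block. We obtain $\mathbb E[e^{-\|Xu\|^2}\mid\text{clocks}]\le e^{-c_2J/2}$. Therefore, for each clock-measurable $u$ with $\|u\|_\Gamma=1$,

$$\Pr\{\|Xu\|^2\le c_2J/4\mid\text{clocks}\}\le e^{-c_2J/4}. \tag{7}$$

*All directions.* Let $\mathcal U=\{u:\|u\|_\Gamma=1,\ \|\bar Xu\|\le2\sqrt K\}$. It lies in the ball of radius $\sqrt{5K}$ for the norm $(K\|u\|_\Gamma^2+\|\bar Xu\|^2)^{1/2}$. In this norm, choose a clock-measurable net inside $\mathcal U$ of radius $\sqrt{c_2}/8$ and size at most $(CK)^k$. By (7), all its points satisfy $\|Xu\|\ge\sqrt{c_2J}/2$, except with probability $e^{-L}$.

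Now intersect with (5). Moving from a point of $\mathcal U$ to its nearest net point changes $Xu$ by at most $\sqrt{c_2}/4$. Hence $\|Xu\|\ge\sqrt{c_2J}/4$ on $\mathcal U$. A $\Gamma$-unit vector outside $\mathcal U$ satisfies $\|Xu\|\ge\|\bar Xu\|-\|Zu\|\ge\sqrt K\ge\sqrt J$. Thus $G\succeq X^\top X\succeq c_2J\Gamma/16$. □

### C.3 Weighted symmetrization

Let $\mathcal Y$ be the space of matrices whose $i$th column is supported on $\bar S_i$. Give it the Hilbert norm $|Y|^2=\sum_iY_i^\top V_i^{-1}Y_i$. Let $\mathcal P$ be the orthogonal projection onto its symmetric elements. Then $\widehat\Theta_0$ is the image under $\mathcal P$ of the matrix with columns $s_ib_i$.

**Lemma C.3 (Variance after projection).** *Let $R\succeq0$ satisfy $\operatorname{tr}(RV_i)\le v$ for every $i$.*

*(a) For all $Y\in\mathcal Y$ and $u\in\mathbb R^d$, $\ \|R^{1/2}(\mathcal PY)u\|^2\le v|Y|^2\|u\|^2$.*

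*(b) Suppose $w_t$ is supported on $\bar S_{i_t}$ and $\sum_{t:i_t=i}w_tw_t^\top\preceq V_i$ for every $i$. Then the symmetric matrices $M_t=\mathcal P(w_te_{i_t}^\top)$ satisfy $\sum_tM_tRM_t\preceq vI$.*

*Proof.* A linear functional $F(Y)=\sum_iF_i^\top Y_i$ has squared dual norm $|F|_*^2=\sum_iF_i^\top V_iF_i$. Since $\mathcal P$ is an orthogonal projection, $|F\circ\mathcal P|_*\le|F|_*$.

Fix $u$ and put $F^{(j)}(Y)=e_j^\top R^{1/2}Yu$. Then

$$\sum_j|F^{(j)}\circ\mathcal P|_*^2\le\sum_j|F^{(j)}|_*^2=\sum_iu_i^2\operatorname{tr}(RV_i)\le v\|u\|^2 .$$

This proves (a). Under the hypothesis of (b), every functional satisfies $\sum_tF(w_te_{i_t}^\top)^2\le|F|_*^2$. Apply this to each $F^{(j)}\circ\mathcal P$ and sum over $j$ to get $\sum_t\|R^{1/2}M_tu\|^2\le v\|u\|^2$. Symmetry of $M_t$ gives the claim. □

The next proposition serves all three upper bounds.

**Proposition C.4 (Assembly).** *Let $1/T\le\lambda\le1$, $R=(\Theta+\lambda I)^{-1}$, $n\ge CL$, and $v\ge1/n$. Suppose a filtration $(\mathcal F_t)$ has the following properties.*

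1. *The quantities $\widetilde b_i,\widetilde s_i,W_i$ are $\mathcal F_0$-measurable.*
2. *We have $b_i-\theta_i=\omega_i+\sum_{t:i_t=i}\xi_tw_t$, with all terms supported on $S_i$. The finite list of labels $i_t$ is $\mathcal F_0$-measurable, and $w_t$ is predictable. Each $\xi_t$ is adapted and conditionally standard Gaussian.*
3. *The $s_i$ are independent copies of $n/\chi_n^2$, independent of the filtration.*

*Let $\mathcal E$ be the event that, for every $i$, we have $W_i\succ0$, $\widetilde s_i\in[1/2,2]$, and*

$$\|\widetilde b_i-\theta_i\|^2_{W_i^{-1}}\le n,\qquad\sum_{t:i_t=i}w_tw_t^\top\preceq2W_i,\qquad\|\omega_i\|^2_{W_i^{-1}}\le\frac1d,\qquad\operatorname{tr}(RW_i)\le v .$$

*There is a deterministic $\kappa$ with $|\kappa-1|\le9/\sqrt n$ such that, on $\mathcal E$ and outside an event of probability $\delta/2$,*

$$|u^\top(\widehat\Theta_0-\kappa\Theta)u|\le C\sqrt{vL}\,\|u\|\,\|u\|_{\Theta+\lambda I}\qquad\text{for all }u. \tag{8}$$

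*Proof.* Let $s_i'$ be $s_i$ clipped to $[1/2,2]$, and let $\kappa=\mathbb Es_i'$. This mean is the same for all $i$. Except with probability $2de^{-cn}\le\delta/4$, no value is changed by clipping.

Write $s_i'=\phi(\|g\|/\sqrt n)$, where $g\sim\mathcal N(0,I_n)$ and $\phi(y)$ is $y^{-2}$ clipped to $[1/2,2]$. The function $\phi$ is $6$-Lipschitz and $\phi(1)=1$. Hence $|\kappa-1|\le6\sqrt{2/n}$. Gaussian concentration shows that $\zeta_i=\sqrt n(s_i'-\kappa)/6$ satisfies $\mathbb Ee^{a\zeta_i}\le e^{a^2/2}$.

By property 3, we may reveal the $s_i'$ one at a time after $\mathcal F_0$ and before the $\xi_t$. In the decomposition

$$s_i'b_i-\kappa\theta_i=\Big[\zeta_i\frac{6\theta_i}{\sqrt n}+\sum_{t:i_t=i}\xi_t\,s_i'w_t\Big]+s_i'\omega_i, \tag{9}$$

the bracket is then a martingale sum with predictable coefficient vectors.

On $\mathcal E$ we have $(\widetilde b_i-\theta_i)(\widetilde b_i-\theta_i)^\top\preceq nW_i$. The outer products of the coefficient vectors in (9) therefore sum to at most

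$$36\,\theta_i\theta_i^\top/n+8W_i\preceq72\,\widetilde b_i\widetilde b_i^\top/n+80W_i\preceq288V_i .$$

Also $\theta_i^\top R\theta_i=(\Theta R\Theta)_{ii}\le1$. Thus, on $\mathcal E$,

$$\operatorname{tr}(RV_i)\le2v+\frac4n\widetilde b_i^\top R\widetilde b_i\le2v+\frac8n(1+nv)\le18v .$$

The projection $\mathcal P$ is $\mathcal F_0$-measurable and fixes $\kappa\Theta$. Let $\Delta$ be its image of the matrix whose columns are the brackets in (9). For $\mu\ge\lambda$, the matrix $R_\mu=(\Theta+\mu I)^{-1}$ satisfies $R_\mu\preceq R$ and $R_\mu\preceq I/\mu$. By Lemma C.3(b), on $\mathcal E$ the squared matrix coefficients of the martingale $R_\mu^{1/2}\Delta R_\mu^{1/2}$ sum to at most $Cv\,R_\mu\preceq(Cv/\mu)I$.

Apply Fact A.2 to the $O(L)$ values $\mu=2^j\lambda\le k+2$ with $j\ge0$. On $\mathcal E$, outside probability $\delta/4$, all of them satisfy

$$\|R_\mu^{1/2}\Delta R_\mu^{1/2}\|_{\rm op}\le C\sqrt{vL/\mu}.$$

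For a unit vector $u$, let $a=\|u\|^2_{\Theta+\lambda I}\in[\lambda,k+2]$, and choose such a $\mu$ in $[a/2,a]$. Then

$$|u^\top\Delta u|\le C\sqrt{vL/\mu}\,(u^\top\Theta u+\mu)\le C'\sqrt{vLa}.$$

Finally, the matrix $Y$ with columns $s_i'\omega_i$ has $|Y|^2\le8$, because $V_i\succeq W_i/2$. Lemma C.3(a) gives $|u^\top(\mathcal PY)u|\le\|R^{-1/2}u\|\,\|R^{1/2}(\mathcal PY)u\|\le12\sqrt{va}$. Adding the two bounds proves (8). □

### C.4 Completion of the proof

*Proof of Theorem 1.1.* Take $J=\lceil C_1kL\rceil$, $\tau=\lfloor T_1/(2J)\rfloor$, and $\lambda=1/\tau$. The assumption on $\rho$ says that $T\ge4C_0^2k^2L$. For large $C_0$, this gives

$$\tau\ge k+1,\qquad J\tau\ge T/16,\qquad\lambda\le CkL/T,\qquad n\ge T/(200k)\ge C(k+L).$$

Apply Lemma C.2 in phases 1 and 2, conditional on the state at the start of each. Except with probability $Cde^{-L}$, both $\widetilde G_i$ and $G_i$ dominate $c(T/k)R_{S_iS_i}$ for all $i$. Hence $\operatorname{tr}(RW_i)\le v:=Ck^2/T$, and we may take $v\ge1/n$.

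Let $\mathcal F_0$ contain all clocks, and all innovations of phases 1 and 2 except those of the unread updates in phase 2. Reveal the latter one at a time. By Lemma C.1, the designs, pilots, and $W_i$ are $\mathcal F_0$-measurable. Moreover,

$$b_i-\theta_i=-\sum_{t:i_t=i}\xi_t\,G_i^{-1}x_{S_i,t},$$

where $x_{S_i,t}$ is the design row of the corresponding unread update. The coefficient outer products sum to $G_i^{-1}\preceq W_i$, and $\omega_i=0$.

Lemma C.1 also shows that $\|\widetilde b_i-\theta_i\|^2_{\widetilde G_i}$ is $\chi^2_{|S_i|}$, conditional on any nonsingular design. It is at most $n$ except with probability $e^{-L}$, and $W_i^{-1}\preceq\widetilde G_i$. Together with (4), this shows that $\mathcal E$ holds and no failure is declared, except with probability $Cde^{-L}=C\delta/T\le\delta/2$.

Let $\|u\|=1$, $a=\|u\|_\Theta\le\sqrt{k+1}$, and $\rho_0=\rho/3$. For large $C_0$, Proposition C.4 gives

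$$|u^\top\widehat\Theta_0u-a^2|\le C\sqrt{vL}\,(a+\sqrt\lambda)+9a\sqrt{(k+1)/n}\le\rho_0a+\rho_0^2 .$$

The last step of Algorithm 1 adds between $2\rho_0^2$ and $8\rho_0^2$ to this quadratic form. Therefore

$$(a-\rho_0)^2\le a^2-\rho_0a+\rho_0^2\le u^\top\widehat\Theta u\le(a+3\rho_0)^2 .$$

The second expression is positive, so $\widehat\Theta\succ0$. Taking square roots proves (1).

If the graph is unknown, first run the local algorithm of Anonymous (2026) for time $T_{\rm graph}$. Conditional on that history, the rest of the trajectory is Glauber dynamics from a fixed state. The result just proved applies whenever the recovered graph is correct. □

### C.5 Consequences

*Proof of Corollary 1.2.* Taking $u=e_i$ in (1) shows that $(1-\rho)\|u\|\le\|u\|_{\widehat D}\le(1+\rho)\|u\|$ for all $u$. Minimizing $\|u\|_{\widehat\Theta}/\|u\|_{\widehat D}$ gives

$$\frac{\sqrt\gamma-\rho}{1+\rho}\le\sqrt{\widehat\gamma}\le\frac{\sqrt\gamma+\rho}{1-\rho}.$$

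Since $\gamma\le1$ and $\rho\le1/2$, this proves (a). Part (b) follows from (a), (1), and $\|u\|\le\gamma^{-1/2}\|u\|_\Theta$.

For (c), put $\Delta=\widehat\Theta-\Theta$ and $\Omega=\Theta+I/t$. From (1) and $\rho\sqrt t\le1$ we get $|u^\top\Delta u|\le2\rho\sqrt t\,\|u\|_\Omega^2$. By symmetry, $|u^\top\Delta w|\le2\rho\sqrt t\,\|u\|_\Omega\|w\|_\Omega$ for all $u,w$.

For unit vectors $u,w$, set $u_s=e^{-s\widehat D^{-1}\widehat\Theta}u$ and $w_s=e^{-s\Theta}w$. Then

$$\frac d{ds}\,u_s^\top\widehat Dw_{t-s}=-u_s^\top\Delta w_{t-s}+u_s^\top(\widehat D-I)\Theta w_{t-s}.$$

Differentiating $\|u_s\|^2_{\widehat D}$ shows that $\|u_s\|\le3$ and $\int_0^t\|u_s\|^2_{\widehat\Theta}\,ds\le9/8$. By (1), $\int_0^t\|u_s\|_\Omega^2\,ds\le C$. The same bound holds for $w_s$. Cauchy–Schwarz therefore bounds the integral of the first term by $C\rho\sqrt t$.

Next, $\|\widehat D-I\|_{\rm op}\le3\rho$ and $\|\Theta w_s\|\le\min\{k+1,1/s\}$. The second term thus integrates to at most $C\rho\log(e(k+1)t)$. Replacing $\widehat D$ by $I$ at the endpoints costs $C\rho$. This bounds $|w^\top u_t-w^\top e^{-t\Theta}u|$ as claimed.

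For the stopping rule, first learn the graph. For $j\ge1$, let $\rho_j$ be the radius for $T=2^j$ and failure probability $\delta2^{-j}$. Run Algorithm 1 at each such horizon with $\rho_j\le1/2$, and stop when $\sqrt{\widehat\gamma}\ge20\rho_j/\varepsilon$. With probability at least $1-2\delta$, (1) holds at all these horizons. By (a), stopping then implies $\rho_j\le\varepsilon\sqrt\gamma/16$, so (b) applies. Also by (a), the rule has stopped once $\rho_j\le\varepsilon\sqrt\gamma/24$. This occurs within the stated time. □

## D REGRESSION ON ALL UPDATES AND ON INDEPENDENT SAMPLES

### D.1 Comparable Gram matrices

**Lemma D.1.** *Assume the hypothesis of Theorem 1.3, and let $T'=T_1/(r+1)$. With probability at least $1-\delta/4$, for every vertex $i$ and every segment $a$,*

$$\tfrac45T'\Sigma_{S_iS_i}\preceq G_a\preceq\tfrac65T'\Sigma_{S_iS_i}.$$

*Proof.* In the coordinates $\Theta^{1/2}x$, the linear part of an update of $j$ is the orthogonal projection $I-a_ja_j^\top$, where $a_j=\Theta^{1/2}e_j$. Let $\Pi_t$ be the product of these projections over an interval of length $t$. Since $\sum_ja_ja_j^\top=\Theta\succeq\gamma I$,

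$$\frac d{dt}\mathbb E\|\Pi_tw\|^2=-\sum_j\mathbb E(a_j^\top\Pi_tw)^2\le-\gamma\,\mathbb E\|\Pi_tw\|^2 . \tag{10}$$

Let $x^*$ start from $\mathcal N(0,\Sigma)$ and use the same clocks and innovations as $x$. The distance $\|x-x^*\|_\Theta$ never increases. By (10), its mean square at time $T_1$ is at most $e^{-\gamma T_1}(z^\top\Theta z+d)$. Except with probability $e^{-L}$, it is therefore at most $0.01$ throughout phase 2.

Cut time into intervals of length $t_0=C_2L/\gamma$. By (10), $\mathbb E\|\Pi_{t_0}\|_F^2\le de^{-C_2L}$. Markov's inequality and Poisson tail bounds give the following, except with probability $Ce^{-L}$:

- The product of projections over each interval has operator norm at most $1/2$.
- Each vertex has at most $2t_0$ updates per interval.
- Each vertex has between $0.99T'$ and $1.01T'$ updates per segment.

Condition on such clocks. Fix a vertex $i$, a segment in which it updates $N$ times, and $u$ supported on $S_i$ with $\|u\|_\Sigma=1$. The values of $u^\top x^*$ just before these updates form a centered Gaussian vector with unit variances. Two values separated by $j$ full intervals have covariance at most $2^{-j}$ in absolute value. Summing along rows shows that their covariance matrix $\Omega$ satisfies $\|\Omega\|_{\rm op}\le10t_0$, and so $\|\Omega\|_F^2\le10t_0N$.

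By Laurent & Massart (2000, Lemma 1), their sum of squares differs from $N$ by more than $2\|\Omega\|_F\sqrt y+2\|\Omega\|_{\rm op}y$ with probability at most $2e^{-y}$. Hence the difference is at most $0.01N$, except with probability $2e^{-cT'/t_0}$.

By hypothesis, $T'/t_0\ge CkL$. We may therefore take a union bound over vertices, segments, and a $1/4$-net of at most $9^k$ directions. This bounds the difference by $0.02N$ in all directions. Replacing $x^*$ by $x$ changes each value by at most $0.01$, which proves the lemma. □

### D.2 Linear dependence on degree

*Proof of Theorem 1.3.* Let $\mathcal F_0$ contain all clocks and the innovations up to the end of segment 0. Reveal the remaining innovations of phase 2 in time order. Fix $i$, and write $y_a=X_a\beta_i+\xi^{(a)}$. Since $M_{a-1}G_0^{-1}G_a=M_{a-1}-M_a$, the sum in Algorithm 2 telescopes:

$$\widehat\beta_i-\beta_i=M_r(\widetilde\beta_i-\beta_i)+\sum_{a=1}^rM_{a-1}G_0^{-1}X_a^\top\xi^{(a)} .$$

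Each innovation has a predictable coefficient. Thus property 2 of Proposition C.4 holds with $\omega_i=-M_r(\widetilde\beta_i-\beta_i)$.

On the event of Lemma D.1, the eigenvalues of $G_0^{-1/2}G_aG_0^{-1/2}$ lie in $[2/3,3/2]$. Hence $\|G_0^{1/2}M_aG_0^{-1/2}\|_{\rm op}\le2^{-a}$. The coefficient outer products sum to

$$\sum_{a=1}^rM_{a-1}G_0^{-1}G_aG_0^{-1}M_{a-1}^\top\preceq\frac32\sum_{a\ge0}4^{-a}G_0^{-1}=2W_i .$$

The hypothesis gives $n\ge C(k+L)$ with a large constant. Fact A.3 with $\Gamma=T'\Sigma_{S_iS_i}$ therefore yields $\|\widetilde\beta_i-\beta_i\|_{G_0}^2\le\frac94(k+2L)\le n$, outside a further event of probability $e^{-L}$. It follows that $\|\omega_i\|^2_{G_0}\le4^{-r}n\le1/d$.

Take $\lambda=\gamma$. Then $R\preceq\Sigma$, so $\operatorname{tr}(RW_i)\le5k/(4T')\le v:=CkL/T$, and $v\ge1/n$. With (4), the event $\mathcal E$ holds and no failure is declared with probability at least $1-\delta/2$. Since $\gamma\|u\|^2\le u^\top\Theta u$, inequality (8) gives

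$$|u^\top(\widehat\Theta_0-\Theta)u|\le\Big(\frac9{\sqrt n}+C\sqrt{\frac{kL^2}{\gamma T}}\Big)u^\top\Theta u\le\varepsilon\,u^\top\Theta u .\qquad\square$$

### D.3 Independent samples

*Proof of Theorem 1.5(a).* Properly color $\mathcal H$ with $k+1$ colors. Put $n=\lfloor T/(8(k+1))\rfloor$, so that $n\ge C(k+L)$. Assign four groups of $2n$ samples to each color, with all groups disjoint.

Regress $x_i$ on $x_{S_i}$ in the groups assigned to the color of $i$. The first two groups give $\widetilde\beta_i$, $\widehat\beta_i$, and $W_i$ as in Algorithm 1. In each of the other two, use only $n+|S_i|$ samples. Define $\widetilde s_i$ and $s_i$ as $n$ divided by the respective residual sums of squares.

Given the coordinates of all other colors, the coordinates of one color are independent, with laws $\mathcal N(\beta_i^\top x,1)$. The regressions therefore have fixed designs and independent noises, and the scale estimates are independent copies of $n/\chi_n^2$. Let $\mathcal F_0$ contain the first and third groups and the designs of the second groups.

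By Wishart concentration, the two Gram matrices at each vertex dominate $n\Sigma_{S_iS_i}$, except with probability $Ce^{-L}$. The argument of Section C.4 now applies with $\lambda=1/T$ and $v=2k/n$. □

## E PROOFS OF THE LOWER BOUNDS

All models in this section have unit diagonal, and all trajectories start at zero. Unused vertices are isolated.

### E.1 A hidden slow mode

Write $P_\Theta$ for the law of the trajectory. Under $\Theta$ and $\Theta'$, the conditional means at an update of $i$ differ by $((\Theta-\Theta')x)_i$. If $\Theta\succeq\gamma I$, the chain rule and $Q_t\preceq\Sigma$ give

$$\mathrm{KL}(P_\Theta\|P_{\Theta'})=\frac12\int_0^T\mathbb E_\Theta\|(\Theta-\Theta')x(t)\|^2dt\le\frac{T}{2\gamma}\|\Theta-\Theta'\|_F^2 . \tag{11}$$

*Proof of Theorem 1.4(a).* Let $p$ be the largest power of two not exceeding $k$. Let $O$ be a $p\times p$ orthogonal matrix with entries $\pm p^{-1/2}$. The reference model has $\lfloor d/(2p)\rfloor$ diagonal blocks

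$$\begin{pmatrix}I&-A^\top\\-A&I\end{pmatrix},\qquad A=(1-2\gamma)O .$$

An alternative adds $\eta Oww^\top$ to $A$ in one block, where $\eta=8\gamma\varepsilon\le\gamma$ and $w\in\{\pm p^{-1/2}\}^p$. All these models have the same graph, and all edge strengths are at least $(1-3\gamma)p^{-1/2}\ge1/(2\sqrt k)$. The reference has gap $2\gamma$, and each alternative has gap $2\gamma-\eta\ge\gamma$. By (11), each alternative has divergence at most $64T\gamma\varepsilon^2$ from the reference.

By Hoeffding's inequality and a union bound, there are $\lfloor e^{p/16}\rfloor$ choices of $w$ whose pairwise inner products are at most $1/2$ in absolute value. Use these choices in every block. The number $M$ of alternatives satisfies $\log M\ge c(k+\log d)$.

Consider the vector $(w,Ow)/\sqrt2$ in one block. Its quadratic form equals $2\gamma(1-4\varepsilon)$ under the corresponding alternative, and is at least $2\gamma(1-\varepsilon)$ under every other. The ratio exceeds $(1+\varepsilon)/(1-\varepsilon)$, so no matrix $\varepsilon$-approximates two alternatives. Fano's inequality gives $\frac34\log M\le64T\gamma\varepsilon^2+\log2$, which is the first claim.

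For the gap, take $p=1$ and $M=\lfloor d/2\rfloor$. An estimate with relative error $\varepsilon$ distinguishes the reference from the alternatives. Let $P_0,P_1$ be the unperturbed and perturbed laws of one block, and let $\Lambda=dP_1/dP_0$. Markov's inequality gives

$$a:=P_1\{\Lambda>\sqrt M\}\le\frac{2(\mathrm{KL}(P_1\|P_0)+1)}{\log M}.$$

Under the reference, the likelihood ratio of the uniform mixture of alternatives is an average of $M$ independent copies of $\Lambda$. The variable $\Lambda\mathbf 1\{\Lambda\le\sqrt M\}$ has mean $1-a$ and variance at most $\sqrt M$. The mixture is therefore within total variation distance $a+M^{-1/4}$ of the reference. This is below $1/2$ if $T\gamma\varepsilon^2\le c\log d$, whereas success probability $3/4$ requires distance at least $1/2$. □

### E.2 Expanders and hidden signs

For every sufficiently large $m$, there is a 4-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues lie in $[-3.6,3.6]$ (Friedman, 2008). If $A$ is its adjacency matrix, we call $I-(1-2\gamma)A/4$ an *expander block*. Its constant vector has eigenvalue $2\gamma$, and its other eigenvalues lie in $[0.1,1.9]$. When $m\ge1/\gamma$, the diagonal entries of its inverse are at most $10.5$.

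We use the following form of Assouad's argument.

**Lemma E.1.** *Suppose the data law is indexed by $\sigma\in\{\pm1\}^N$, and flipping any one sign changes it by at most $1/4$ in total variation. For uniform $\sigma$, no estimator recovers $96\%$ of the signs with probability at least $3/4$.*

*Proof.* Each sign is estimated incorrectly with probability at least $3/8$. The stated guarantee would make the expected fraction of errors at most $0.29$. □

We also use that an $\varepsilon$-approximation satisfies

$$|w^\top(\widehat\Theta-\Theta)u|\le\varepsilon\|w\|_\Theta\|u\|_\Theta\qquad\text{for all }u,w. \tag{12}$$

### E.3 The cost of weak edges

*Proof of Theorem 1.4(b).* It suffices to rule out $T=c\log d/(\alpha^2\log(1/\alpha))$. We first choose $c$ small, and then choose the exponent in $d\ge(\gamma\varepsilon)^{-C}$ large. In particular, $T\ge\alpha^{-2}$.

*Construction.* Let $m=\lceil1/\gamma\rceil$ and $N=\lfloor d/(2m)\rfloor$. The matrix $\Theta_0$ consists of $N$ expander blocks of size $m$, called satellites, and one of size $Nm$, called the hub. In each satellite, fix $q=\lceil10\varepsilon\gamma m/\alpha\rceil$ vertices, called ports. The assumptions give $q\le\min\{m/2,1/\alpha\}$.

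Join the ports to distinct hub vertices by a uniformly random injection. Edges from satellite $a$ receive the value $\sigma_a\alpha$. The resulting model is $(\alpha,5)$-sparse.

Let $\Delta$ be the matrix of any subset of these edges, with arbitrary signs. Let $\Pi$ project onto the span of the constant vectors of the blocks. The endpoints of these edges occupy at most a fraction $q/m$ of each block. Hence

$$|x^\top\Delta x|\le\alpha\sum_{l\text{ an endpoint}}x_l^2\le\frac{2\alpha q}m\|\Pi x\|^2+2\alpha\|(I-\Pi)x\|^2\le\frac12x^\top\Theta_0x,$$

where we used $\alpha q/(m\gamma)\le10\varepsilon+\alpha$. All models considered below therefore have gap at least $\gamma$ and marginal variances at most $21$.

*An approximation reveals the signs.* Let $u_a$ and $u_0$ be the constant unit vectors of satellite $a$ and of the hub. Then $u_a^\top\Theta u_0=\sigma_a\alpha q/(m\sqrt N)$, which has magnitude at least $10\varepsilon\gamma/\sqrt N$. The quadratic form of $\Theta$ equals $2\gamma$ at $u_0$ and at every unit vector in the span of $u_1,\dots,u_N$. By (12),

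$$\sum_{a=1}^N\big(u_a^\top(\widehat\Theta-\Theta)u_0\big)^2\le4\varepsilon^2\gamma^2 .$$

Thus $\operatorname{sign}(u_a^\top\widehat\Theta u_0)=\sigma_a$ for at least $96\%$ of the satellites.

By Lemma E.1, it remains to show that flipping $\sigma_a$ changes the trajectory law, averaged over the injection, by at most $1/4$. We flip its $q\le1/\alpha$ edges one at a time, and show that each flip costs at most $\alpha/4$.

*One edge.* Fix a port $i$, and condition on the endpoints and signs of all other port edges. The endpoint $j$ of $i$ is uniform on a set $\mathcal J$ of at least $Nm/2\ge d/8$ hub vertices. Let $P_0$ be the law with this edge absent, and let $P_{\pm j}$ be the law with $\Theta_{ij}=\pm\alpha$. With $\xi$ denoting innovations under $P_0$, the likelihood ratios are $\Lambda_{\pm j}=\exp(\mp U_j-Y_j/2)$, where

$$U_j=\alpha\!\!\sum_{i\text{-updates}}\!\!\xi x_j+\alpha\!\!\sum_{j\text{-updates}}\!\!\xi x_i,\qquad Y_j=\alpha^2\!\!\sum_{i\text{-updates}}\!\!x_j^2+\alpha^2\!\!\sum_{j\text{-updates}}\!\!x_i^2 .$$

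Set $K=d^{1/64}$ and $F_j=\min\{\Lambda_{+j},K\}-\min\{\Lambda_{-j},K\}$. Writing $\operatorname{avg}$ for averages over $\mathcal J$,

$$2\,\mathrm{TV}(\operatorname{avg}P_{+j},\operatorname{avg}P_{-j})\le\mathbb E_0|\operatorname{avg}F_j|+2\max_{j,\pm}P_{\pm j}\{\Lambda_{\pm j}>K\}. \tag{13}$$

*The truncation term.* Under $P_{\pm j}$, the variable $\Lambda_{\pm j}e^{-Y_j}$ is the terminal value of a Gaussian exponential martingale, and has mean one. Hence

$$P_{\pm j}\{\Lambda_{\pm j}>K\}\le K^{-1/2}+P_{\pm j}\{Y_j>\tfrac12\log K\}.$$

Except with probability $e^{-T/2}$, the vertices $i,j$ have at most $4T$ updates in total. Given such clocks, $Y_j$ is a nonnegative quadratic form in centered Gaussians. By Fact A.1, its mean is at most $\mu=84\alpha^2T$, so $\mathbb Ee^{Y_j/(4\mu)}\le\sqrt2$. Our choices of constants now give

$$P_{\pm j}\{\Lambda_{\pm j}>K\}\le K^{-1/2}+e^{-T/2}+\sqrt2\,e^{-\log K/(8\mu)}\le\alpha/8 .$$

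*Most endpoints are weakly correlated.* Work under $P_0$. Except with probability $1/d$, every vertex has at most $n_*=C(T+\log d)$ updates. Condition on such clocks. Let $Z_l$ list the values and innovations at the updates of vertex $l$. These vectors are jointly centered Gaussian, and each entry has variance at most $21$.

Call $j$ *regular* if each value it writes is held for time at least $d^{-1/2}$ within $[0,T]$. Unconditionally, $j$ is irregular with probability at most $(T+1)d^{-1/2}$.

For any entry $\zeta$ of any $Z_l$, and any $t$, the bound $Q_t\preceq I/\gamma$ gives $\sum_j\operatorname{Cov}(\zeta,x_j(t))^2\le21/\gamma$. Integrate over $t$. The squared covariances of $\zeta$ with the values written by regular vertices then sum to at most $21T\sqrt d/\gamma$. Its squared covariances with all innovations sum to at most $21$, by Bessel's inequality. Therefore, for every $l$,

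$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J\text{ regular}}\|\operatorname{Cov}(Z_l,Z_j)\|_F^2\le\frac{Cn_*^2}{\gamma\sqrt d}. \tag{14}$$

*The main term.* Fix $j\ne j'$. The product $F_jF_{j'}$ is a function $\Phi$ of $(Z_i,Z_j,Z_{j'})$. Negating $Z_j$ negates $U_j$ and preserves $Y_j$, so it negates $\Phi$. Let $\Omega$ and $\Omega'$ be the covariance matrices of the triple before and after this negation. For a standard Gaussian vector $g$,

$$2\,\mathbb E\Phi(\Omega^{1/2}g)=\mathbb E\big[\Phi(\Omega^{1/2}g)-\Phi(\Omega'^{1/2}g)\big].$$

The function $y\mapsto\min\{e^y,K\}$ is bounded by $K$ and is $K$-Lipschitz. The exponents defining $\Phi$ are quadratic forms of operator norm at most $Cn_*$, in at most $6n_*$ variables of bounded variance. Cauchy–Schwarz gives

$$|\mathbb E_0[F_jF_{j'}\mid\text{clocks}]|\le CK^2n_*^{3/2}\|\Omega^{1/2}-\Omega'^{1/2}\|_F\le CK^2n_*^{7/4}\|\Omega-\Omega'\|_F^{1/2}.$$

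The last step uses the inequality $\|\Omega^{1/2}-\Omega'^{1/2}\|_F^2\le\operatorname{tr}|\Omega-\Omega'|$ of Powers & Størmer (1970).

The matrices $\Omega,\Omega'$ differ only in the covariances of $Z_j$ with $Z_i$ and $Z_{j'}$. For regular $j\ne j'$, average the last display using (14) and Jensen's inequality. For $j=j'$, for irregular $j$, and for the excluded clocks, use $|F_jF_{j'}|\le K^2$. The result is

$$\mathbb E_0(\operatorname{avg}F_j)^2\le CK^2n_*^{9/4}\gamma^{-1/4}d^{-1/8}=Cn_*^{9/4}\gamma^{-1/4}d^{-3/32}.$$

We have $n_*\le C\alpha^{-2}\log d$ and $\alpha\ge\gamma\varepsilon$. The assumption on $d$ therefore makes the right side at most $\alpha^2/16$. By (13), one flip costs at most $\alpha/4$. Convexity of total variation removes the conditioning on the other endpoints. □

### E.4 Independent samples

*Proof of Theorem 1.5(b).* Let $\Theta_0$ be one expander block on $d$ vertices, with constant unit vector $u$. A greedy matching has at least $2d/7$ edges. Group them into $N=\lfloor d/7\rfloor\ge d/8$ disjoint pairs. Let $\Delta_l$ put $\eta=20\varepsilon\sqrt\gamma$ on the first edge of pair $l$ and $-\eta$ on the second. Set $\Delta=\sum_l\sigma_l\Delta_l$ and $\Theta_\sigma=\Theta_0+\Delta$. All edge strengths are at least $1/5$.

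We have $\|\Delta\|_{\rm op}\le\eta$ and $u^\top\Delta u=0$. Decomposing $x$ along $u$ and its orthogonal complement gives

$$|x^\top\Delta x|\le(\eta\sqrt{5/\gamma}+10\eta)\,x^\top\Theta_0x\le\tfrac12x^\top\Theta_0x .$$

So $\gamma I\preceq\Theta_\sigma\preceq3I$, and all entries of $\Theta_\sigma^{-1}$ are at most $21$ in absolute value.

Let $w_l$ equal $1/2$ on the endpoints of the first edge of pair $l$, $-1/2$ on those of the second, and zero elsewhere. These vectors are orthonormal, and $w_l^\top\Theta_\sigma u=2\sigma_l\eta/\sqrt d$. The squares of these numbers sum to at least $200\varepsilon^2\gamma$. By (12), an $\varepsilon$-approximation estimates them with total squared error at most $6\varepsilon^2\gamma$. It therefore reveals at least $97\%$ of the signs.

If $\sigma,\sigma'$ differ only at $l$, the sum of the two divergences between the corresponding Gaussian laws is

$$2\operatorname{tr}(\Delta_l\Theta_\sigma^{-1}\Delta_l\Theta_{\sigma'}^{-1})\le C\eta^2 .$$

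With fewer than $c/\eta^2$ samples, Pinsker's inequality bounds the total variation distance by $1/4$. This contradicts Lemma E.1. □
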